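# Two Dichotomies for Projection-Closed Detector Types

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Negative selection algorithms classify strings by means of detectors that are consistent with a sample. Their cost depends on the detector type, and hardness has so far been established one type at a time. In this paper, we treat at once all detector types over a fixed alphabet that have detectors of linear length and are *projection-closed*, i.e., closed under substituting variables or letters for variables.

We show that every such type is computed by finitely many threshold and modular counters, and we derive two dichotomies with explicit criteria. First, the consistency problem is either solvable in polynomial time by greedy and Gaussian elimination, or NP-complete. In the hard case, no larger type of this kind helps. This classifies proper PAC learning for these types, assuming NP ≠ RP. Second, the detector sampling distance, which governs negative selection with random detectors, is either computable in polynomial time under a suitable encoding, or #P-hard both with one detector per concept and under every symmetric finite-state encoding. In contrast, exhaustive negative selection with such types has no P versus NP-complete dichotomy unless P = NP.

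**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems; I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Theory

**Keywords:** Negative Selection, Consistent Learning, Counting Complexity, Dichotomy Theorems

## 1. INTRODUCTION

A T cell leaves the thymus only if its randomly generated receptor ignores the body's own peptides. *Negative selection algorithms* [10] copy this principle. Given a set $S$ of normal strings of length $L$, they keep detectors that match no string of $S$. A string $m$ is reported as anomalous if one of these detectors matches it.

Liśkiewicz and Textor [17] placed these algorithms within learning theory. They define a *detector type* as a concept class whose concepts are encoded by $O(L)$ symbols and can be evaluated efficiently. Negative selection with all detectors then becomes the consistency problem with one positive example. With $n$ random detectors, $m$ is reported with probability $1-(1-\delta)^n$, where the *detector sampling distance* $\delta$ is the fraction of surviving detectors that match $m$.

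Both problems are tractable for binary r-chunk and r-contiguous detectors [8, 17], but these depend on the order of the positions. Boolean formulae were proposed in [17] as an alternative. However, $\delta$ turned out to be #P-hard for monotone monomials, by a reduction that does not extend even to arbitrary monomials. Textor [22] later studied approximation. The basic design question remained: which detector types that ignore the order of the positions are tractable?

We address this question for all *projection-closed* types. They include monomials, parities, modular equations, $k$-term DNF, and Boolean combinations of a fixed number of these. We assume nothing about the syntax of a type. Our contributions are as follows.

- We prove a structure theorem. In a projection-closed class with $2^{o(L\log L)}$ concepts of length $L$, every concept has boundedly many kinds of positions, and it counts their letters only up to a fixed threshold and period (Section 3).

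- We classify the consistency problem. It is tractable if all *profiles* of the class, certain functions on $\mathbb N^k$, are decision lists that end in a parity. Otherwise it is NP-hard, even if the hypothesis may come from any other projection-closed detector type (Section 4).

- We classify the sampling distance. If all profiles are *affine*, some encoding makes $\delta$ computable in polynomial time. Otherwise $\delta$ is #P-hard, both with one detector per concept and under every symmetric finite-state encoding. This includes arbitrary monomials (Section 5).

- We construct a projection-closed detector type for which exhaustive negative selection is neither in P nor NP-hard, provided that P ≠ NP (Section 6). Its complexity landscape is thus richer than that of consistent learning.

Hardness of proper learning is known for many individual classes, beginning with $k$-term DNF [19] and functions of $k$ terms [3]. For 2-term DNF it persists when the hypothesis may use constantly many terms [1] or halfspaces [11]. The latter result even excludes weak learning and is not implied by ours. Ten Cate [5] studies fitting and learning for formulae over a fixed set of connectives. Those classes are closed under composition, which we do not require.

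Technically, the closest work concerns equations over finite monoids [14], especially the dichotomy of Larrauri, Mottet and Živný [16]. The closure condition in our Lemma 4 is analogous to their coset condition. In their setting, however, the monoid is given and instances may contain equations between unknowns. We have to derive the algebraic structure from the number of concepts, and our instances contain only labeled examples.

## 2. BASIC TERMS AND DEFINITIONS

### 2.1 Concept classes and detectors

We fix an alphabet $\Sigma$ with $q\ge2$ letters and let $\mathbb N=\{0,1,\dots\}$. A *concept* is a function $f:\Sigma^L\to\{0,1\}$, and it *matches* $x$ if $f(x)=1$. A *class* $\mathcal C$ consists of a set $\mathcal C_L$ of concepts for each $L\ge1$. Following [17], a *detector type* is a class whose concepts are encoded by *detectors* of length $O(L)$, where validity of a detector and matching are decidable in polynomial time. An encoding is *canonical* if each concept has exactly one detector.

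A *sample* $S$ is a contradiction-free set of labeled strings, and $D(S)$ is the set of detectors consistent with it. The *consistency problem* asks whether some concept is consistent with $S$. Its *$1^+$-restricted* version has exactly one positive example. For a negative sample $S$ with $D(S)\neq\emptyset$, let
$$\delta(S,m)=|D(S\cup\{(m,+)\})|\,/\,|D(S)|.$$

**Definition 1.** A *projection* of $f$ is a concept $x\mapsto f(z_1,\dots,z_n)$ in which each $z_i$ is a variable $x_j$ or a letter. A class is *projection-closed* if it contains all projections of its concepts. It is *small* if $\log|\mathcal C_L|=o(L\log L)$.

Projections may thus permute, identify and fix variables, and add irrelevant ones. Every detector type is small.

### 2.2 Colorings and tables

Write $t\approx_p t'$ if $t=t'$, or if both numbers are at least $p$ and congruent modulo $p$. This equivalence is compatible with addition, and it becomes finer when $p$ is replaced by a multiple. We apply it entrywise to vectors and matrices. The following observation is used repeatedly.

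$(*)$ For $s\ge2pr$, the classes of vectors in $\mathbb N^r$ with sum $s$ are exactly those with some entry at least $p$ and sum congruent to $s$ modulo $p$. Each has a representative with sum $s$ in which all entries but one are below $2p$.

A *coloring* is a string $d\in[K]^L$. Entry $(\sigma,\alpha)$ of the *count matrix* $M(d,x)$ is the number of positions with color $\sigma$ at which $x$ has letter $\alpha$. A *table* $g$ is a 0/1-valued function on the $\approx_p$-classes of such matrices.

**Definition 2.** A concept is *$(K,p)$-simple* if it has the form $x\mapsto g(M(d,x))$. An encoding is *symmetric finite-state* if, for fixed $K$, $p$ and $g$, the detectors are the colorings whose color counts lie in a fixed set of $\approx_p$-classes, and $d$ encodes $x\mapsto g(M(d,x))$.

For example, the usual encoding of monomials is symmetric finite-state. It records at each position which of its literals occur.

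Suppose each position has a *default* letter and a different letter to which it can be *flipped*. The *kind* of a position consists of its color and these two letters.

**Lemma 1.** *Let two sets of positions contain $\approx_p$-equivalent numbers of positions of each kind, and let each set omit at least $p$ positions of every kind that it uses. Then flipping either set in the default string gives $\approx_p$-equivalent count matrices.*

*Proof.* The count matrix is a sum over the kinds. For a kind in use, the two numbers of flipped positions are equivalent. The two numbers of unflipped positions are congruent and at least $p$. □

### 2.3 Profiles

Our criteria describe how concepts behave on long blocks of interchangeable positions.

**Definition 3.** A function $\varphi:\mathbb N^k\to\{0,1\}$ is a *profile* of $\mathcal C$ if there are letters $\alpha_j\ne\beta_j$, for $j\in[k]$, with the following property. For every $n$, some $F_n\in\mathcal C$ on $k$ blocks of $n$ positions takes the value $\varphi(t)$ whenever each block $j$ carries $\beta_j$ at $t_j$ positions and $\alpha_j$ elsewhere.

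We regard constants as profiles with $k=0$.

**Definition 4.** The function $\varphi$ is *listlike* if it has the form
$$\text{if } t_{j_1}>0 \text{ then } c_1,\ \dots,\ \text{else if } t_{j_r}>0 \text{ then } c_r,\ \text{else } \Big(c+\sum_{j\in I}t_j\Big)\bmod 2 .$$
It is *affine* if, for some elements $\gamma,\gamma_1,\dots,\gamma_k$ of a finite abelian group,
$$\varphi(t)=0\iff t_j=0\text{ for all }j\in I\ \text{ and }\ \sum_j t_j\gamma_j=\gamma .$$
Here $I\subseteq[k]$, and both $I=\emptyset$ and $r=0$ are allowed.

Table 1 shows that the two properties are independent.

| Class (with constants) | Typical profile | Listlike | Affine | Consistency | $\delta$ |
|---|---|---|---|---|---|
| clauses | $[t_1>0]$ | yes | yes | P | polynomial |
| monomials | $[t_1=0]$ | yes | no | P | #P-hard |
| ORs of two parities | $[t_1\text{ or }t_2\text{ is odd}]$ | no | yes | NP-complete | polynomial |
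| 2-term DNF | $[t_1=0\text{ or }t_2=0]$ | no | no | NP-complete | #P-hard |

**Table 1: Examples for Theorems 2 and 3.**

### 2.4 Computational complexity preliminaries

The class $\mathcal C$ is always fixed, and #P-hardness refers to polynomial-time Turing reductions. We use two known results.

A *label cover* instance is a graph with a label set and, for each edge $e$ and endpoint $X$, a map $\pi_{e,X}$ on the labels. Labels $a$ at $X$ and $a'$ at $Y$ *satisfy* $e=\{X,Y\}$ if $\pi_{e,X}(a)=\pi_{e,Y}(a')$.

**Fact 1** (smooth label cover [9]; see [11, Theorem 2.6]). *For every $\varepsilon>0$ there is a constant-size label set for which it is NP-hard to distinguish instances where some labeling satisfies all edges from those where none satisfies more than an $\varepsilon$-fraction. This holds even if, for every vertex $X$ and labels $a\ne a'$, at most an $\varepsilon$-fraction of the edges $e$ at $X$ have $\pi_{e,X}(a)=\pi_{e,X}(a')$.*

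A symmetric relation is *rectangular* if elements with a common neighbor have the same neighbors. For a symmetric matrix $A$ and a graph $G$, let $Z_A(G)=\sum_\xi\prod_{uv\in E(G)}A_{\xi(u)\xi(v)}$, where $\xi$ ranges over the maps from vertices to indices of $A$.

**Fact 2** ([4], [12, Theorem 3.2]). *If $A$ is a symmetric nonnegative integer matrix whose support is not rectangular, then computing $Z_A(G)$ for simple graphs $G$ is #P-hard.*

Since $Z_A$ is multiplicative over components, we may assume that $G$ is connected.

## 3. THE STRUCTURE OF SMALL CLASSES

### 3.1 Small classes are simple

Two positions are *twins* for $f$ if exchanging them never changes the value of $f$. This is an equivalence relation.

**Theorem 1.** *For every small projection-closed class $\mathcal C$ there are $K$ and $p$ such that each $f\in\mathcal C$ is $(K,p)$-simple, with its twin classes as color classes. In particular, $|\mathcal C_L|=O(K^L)$.*

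Simple concepts are computed by programs over a finite commutative monoid, which Szegedy [21] characterized by communication complexity. A similar gap in growth rates is known for hereditary graph properties [2]. For classes closed under minors, Juhrich [13] proves a gap between polynomial and exponential growth.

*Proof.* Choose $m\ge2$ with $|\mathcal C_{2m}|<m^m$, and let $p\ge m^2$ be a multiple of $m!$. Let $f\in\mathcal C$.

*Claim 1. The value of $f$ depends on the letter counts in a twin class only up to $\approx_p$.*

Take $n\ge3p$ positions of a twin class, fix all other positions, and take letters $\alpha\neq\beta$. Let $s(t)$ be the value of $f$ when $t$ of these positions carry $\beta$ and the rest carry $\alpha$.

Suppose the $m$ functions $t\mapsto s(t+a)$, for $0\le a<m$, are distinct on $\{0,\dots,n-m^2\}$. Then some $m$ points $t_1\le\dots\le t_m$ of this range separate them. Put $t_0=0$. For $w\in\{0,\dots,m-1\}^m$, substitute a variable $x_i$ into $w_i$ positions, a variable $y_l$ into $t_l-t_{l-1}$ positions, and $\alpha$ into the rest. Setting exactly $x_i,y_1,\dots,y_l$ to $\beta$ and the other variables to $\alpha$ gives $s(t_l+w_i)$. Hence the projection determines $w$, and $|\mathcal C_{2m}|\ge m^m$, a contradiction.

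So two of these functions coincide. Their shifts differ by a divisor of $p$, and therefore $s(t)=s(t+p)$ for $p\le t\le n-2p$. We may thus move $p$ occurrences from one letter to another whenever both counts are at least $p$ before and after the move. Such moves connect any two equivalent count vectors with the same sum.

*Claim 2. The number $k$ of twin classes of $f$ is bounded.*

Choose a representative in each class. In every larger class, keep the representative and $2pq$ further positions, and identify all remaining positions with one new variable. The result $f'$ has at most $(2pq+2)k$ variables.

No two representatives are twins for $f'$. Indeed, take a string witnessing that they are not twins for $f$. By Claim 1 and $(*)$, we can rewrite its other positions so that the identified positions of each class carry a single letter.

Let $\Gamma$ be the group of permutations of the representatives that preserve $f'$. Its 3-cycles generate a product of alternating groups on disjoint orbits. Each of these orbits has at most $q$ elements. Otherwise every string repeats a letter on the orbit, so every permutation of the orbit acts on that string like an even one, and the orbit consists of twins. Choosing one point per orbit, including the trivial orbits, gives a set $R$ with $|R|\ge k/q$ that supports no 3-cycle of $\Gamma$.

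We now use Bochert's classical argument (see [6]). Let $\Delta$ be a largest subset of $R$ that supports no nontrivial element of $\Gamma$. Suppose $|\Delta|<|R|/2$. Then some element of $\Gamma$ supported in $R\setminus\Delta$ moves a point $i$. Some element supported in $\Delta\cup\{i\}$ also moves $i$. Their supports meet only in $i$, so their commutator is a 3-cycle, which is impossible.

Thus $|\Delta|\ge k/(2q)$. Permuting $\Delta$ in $f'$ gives $|\Delta|!$ distinct concepts, so $|\mathcal C_{(2pq+2)k}|\ge\lceil k/(2q)\rceil!$. Since $\mathcal C$ is small, $k$ is bounded. □

Every profile of a class of $(K,p)$-simple concepts is $\approx_p$-invariant. To see this, take $n$ large, flip only positions of the most frequent color in each block of $F_n$, and apply Lemma 1.

Call such a profile *regular* if adding $p$ to a nonzero coordinate never changes its value. Listlike and affine profiles are regular. For them, adding a suitable multiple of $p$ to a nonzero coordinate changes nothing, and this is equivalent to adding $p$.

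### 3.2 A normal form

**Lemma 2.** *For all $p,Q\ge1$, every set $V\subseteq\mathbb N^r$ has a finite partition into* pieces *of the following form. The coordinates outside some set $J$ are constant. Those in $J$ are at least $Q$, have fixed residues modulo $p$, and become arbitrarily large simultaneously within the piece.*

*Proof.* Split by residues, and use induction on the number of coordinates not yet fixed. If these become arbitrarily large simultaneously, the vectors in which all of them are at least $Q$ form a piece. In either case, every remaining vector has an unfixed coordinate below a common bound. Split according to the first such coordinate and its value. □

A *scheme* consists of a finite set $B$ of *anchors*, a subset $J\subseteq B$, and a function $\varphi_\tau$ for each $\tau\in\Sigma^B$. The coordinates of $\varphi_\tau$ are the pairs $(j,\beta)$ with $j\in J$ and $\beta\ne\tau_j$. For a map $b:B\to[L]$ and weights $w\in\mathbb N^{L\times J}$, the scheme defines
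$$f_{b,w}(x)=\varphi_\tau(t),\qquad \tau=(x_{b(a)})_{a\in B},\qquad t_{j\beta}=\sum_{i:\,x_i=\beta}w_{ij}.$$

**Lemma 3.** *Let $\mathcal C$ be small and projection-closed, and let all its profiles be regular. Then $\mathcal C$ consists exactly of the concepts $f_{b,w}$ of finitely many schemes, and each $\varphi_\tau$ in them is a profile of $\mathcal C$.*

*Proof.* For each table $g$, consider the color count vectors $n$ for which $g$ defines a concept of $\mathcal C$. Partition them by Lemma 2 with $Q=pq$. We build one scheme per piece.

There is one anchor for each unbounded color $j\in J$, and one for each position of every other color. Let $\varphi_\tau(t)=g(M)$ for the following matrix $M$. The rows outside $J$ count the letters that $\tau$ gives to the anchors of that color. Row $j\in J$ has $t_{j\beta}$ in column $\beta\ne\tau_j$. In column $\tau_j$ it has a number at least $p$ that makes the row sum congruent to $n_j$.

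The piece contains vectors with all $n_j$, $j\in J$, arbitrarily large. In the corresponding concepts, substitute $x_i$ into $w_{ij}$ positions of color $j$ and $x_{b(j)}$ into the rest. Give the positions of the other colors their anchor variables. This shows $f_{b,w}\in\mathcal C$. Substituting the letters of $\tau$ everywhere except on disjoint blocks shows that $\varphi_\tau$ is a profile.

Conversely, let $f(x)=g(M(d,x))$ belong to the piece. Let $M^+$ arise from $M(d,x)$ by adding $p$ to each nonzero entry in the rows $J$. Let $\tau$ agree with $x$ on the bounded colors, and let each $\tau_j$, $j\in J$, be any letter that occurs in color $j$. Let $t$ count the remaining letters. Regularity gives $\varphi_\tau(t)=g(M^+)$ for every such $\tau$.

If each $\tau_j$ is a most frequent letter of its color, it occurs at least $p$ times, and then $\varphi_\tau(t)=f(x)$. So this equality holds for every such $\tau$. Hence $f=f_{b,w}$, where $b(j)$ is any position of color $j$, the other anchors sit at their own positions, and $w_{ij}=[d_i=j]$. □

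## 4. CONSISTENT LEARNING

**Theorem 2.** *Let $\mathcal C$ be small and projection-closed.*

*(a) If every profile of $\mathcal C$ is listlike, then in polynomial time one can find a concept of $\mathcal C$ consistent with a given sample or decide that none exists.*

*(b) Otherwise, for every small projection-closed $\mathcal H\supseteq\mathcal C$, it is NP-hard to distinguish samples consistent with a concept of $\mathcal C$ from samples consistent with no concept of $\mathcal H$.*

For a detector type, case (b) makes the consistency problem NP-complete. The standard connection to PAC learning [19] gives the following.

**Corollary 1.** *In case (a), $\mathcal C$ is properly PAC learnable in polynomial time, with hypotheses in the form of Lemma 3. In case (b), it is not PAC learnable in polynomial time by any projection-closed detector type unless NP = RP.*

*Proof.* In case (a), a consistent hypothesis generalizes because $\log|\mathcal C_L|=O(L)$. In case (b), run the learner on the uniform distribution over the sample with error below $1/|S|$, and test its output. □

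Some size restriction on $\mathcal H$ is necessary: 2-term DNF is learnable by 2-CNF [19], which needs $\Theta(L^2)$ bits.

### 4.1 Tractable detector types

The algorithm combines greedy elimination, as for decision lists [20], with linear algebra.

*Proof of Theorem 2(a).* Try all schemes of Lemma 3 and all polynomially many maps $b$. Each example $x$ then has a known list $\varphi_\tau$, and it remains to find $w$.

Start with $W=[L]\times J$. Call a test "$t_{j\beta}>0$" in the list of $x$ *live* if $x_i=\beta$ for some $(i,j)\in W$. While the first live test of some example returns the wrong label, delete from $W$ all pairs that make this test live. Every consistent $w$ vanishes outside $W$ throughout. Indeed, the earlier tests fail under $w$, so this test must fail too.

When no more deletions occur, take the examples without a live test. Their final parities give linear equations modulo 2 in the weights $w_{ij}$ with $(i,j)\in W$, and every consistent $w$ satisfies them.

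Conversely, lift a solution of these equations to weights in $\{1,2\}$ on $W$ and 0 elsewhere. Then every live test succeeds, so all examples receive their correct labels. □

### 4.2 Intractable detector types

We first show that a profile that is not listlike has a witness of one fixed form. Without the parity, this resembles the characterization of decision lists in [7].

**Lemma 4.** *If an $\approx_p$-invariant function $\varphi$ is not listlike, there are vectors $u,v,w$ with*
$$\varphi(u)=\varphi(v)=\varphi(w)\ne\varphi(u+(2p-1)v+w).$$

*Proof.* Assume there are no such vectors. We show by induction on $k$ that $\varphi$ is listlike, which is clear for $k=0$. Taking $w=v$ gives
$$\varphi(u)=\varphi(v)\ \Longrightarrow\ \varphi(u+2pv)=\varphi(u).\tag{1}$$
Call a vector *large* if all its coordinates are at least $p$. On large vectors, $\varphi$ induces a function on $\mathbb Z_p^k$. Its nonempty fibers are closed under $u-v+w$, so they are cosets.

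Suppose both values occur on large vectors. Two cosets partition the group, so they are the cosets of a subgroup of index two. Thus $\varphi$ is a parity on large vectors. For arbitrary $u$, choose a large $v$ with $\varphi(v)=\varphi(u)$. By (1), $\varphi(u)$ is given by the same parity.

Suppose instead that $\varphi=c$ on all large vectors. If for each $j$ there were a vector with $t_j>0$ and value $1-c$, repeated use of (1) would give a large vector with that value. So for some $j$, $t_j>0$ implies $\varphi(t)=c$. Make this the first test, and apply induction to the restriction $t_j=0$. □

*Proof of Theorem 2(b).* Let all concepts of $\mathcal H$ be $(K,p)$-simple, and let $\varphi$ be a profile of $\mathcal C$ with $k$ coordinates that is not listlike. Take $u,v,w$ from Lemma 4, and put $y=u+(2p-1)v+w$ and $\ell=5pK^k$. We reduce from Fact 1 with $\varepsilon<1/(2\ell^2)$.

*Construction.* For every vertex $X$, label $a$ and $j\in[k]$, create a *bundle* of $K(p+\max_i y_i)$ positions. They have default letter $\alpha_j$ and flip to $\beta_j$. For a set $U$ of positions, let $t^U(X,a)\in\mathbb N^k$ count its elements in the $k$ bundles of $(X,a)$.

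For every edge $\{X,Y\}$, consider all sets $U$ of positions belonging to $X$ or $Y$. There are constantly many. Suppose $\varphi(t^U(X,a)+t^U(Y,a'))=c$ for all pairs $(a,a')$ that satisfy the edge. Then add the default string with $U$ flipped to the sample, with value $c$.

If a labeling satisfies all edges, apply $F_n$ to the bundles of the chosen labels and ignore the other positions. This concept of $\mathcal C$ is consistent with the sample. In particular, contradictory examples arise only from unsatisfiable instances. In that event we output a fixed sample consistent with no concept of $\mathcal H$.

*Decoding.* Let $f\in\mathcal H$ be consistent with the sample, and fix its coloring. Choose a most frequent color in each bundle. The *signature* of label $a$ at $X$ is the $k$-tuple of colors chosen in its bundles. A label is *rare* at $X$ if fewer than $5p$ labels have its signature there. Let the list $A_X$ contain all rare labels and $5p$ labels of every other signature that occurs. Then $1\le|A_X|\le\ell$.

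*Claim. If the maps $\pi,\pi'$ of an edge $\{X,Y\}$ are injective on $A_X$ and $A_Y$, respectively, then $\pi(A_X)\cap\pi'(A_Y)\neq\emptyset$.*

Suppose the images are disjoint. Let $T$ consist of the images of the non-rare labels in $A_X$ and of the rare labels in $A_Y$. Put
$$P=\{(X,a):\pi(a)\in T\}\cup\{(Y,a'):\pi'(a')\notin T\}.$$
Each satisfying pair has exactly one member in $P$. Moreover, $P$ contains no rare label, and it contains every non-rare label of the two lists. So $P$ splits into parts of constant signature, each with at least $5p$ members.

We build two examples, flipping only positions of the chosen colors. The first has flip vector $y$ at every member of $P$, so the sample gives it the value $\varphi(y)$.

For the second, consider a part of size $n$. Choose $n_1\in[p,2p)$ with $n_1\equiv n\pmod p$, and let $n_2=n-2n_1\ge p$. Use flip vector $u$ at $n_1$ members, $v$ at $n_2$ members, and $w$ at $n_1$ members. The sample gives this string the value $\varphi(u)\neq\varphi(y)$.

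Within each part, however,
$$ny\approx_p n_1u+n_2v+n_1w.$$
Both sides are congruent to $n(u-v+w)$, and in each coordinate both are zero or both are at least $p$. By Lemma 1, $f$ takes the same value on the two strings. This contradiction proves the claim.

By smoothness, injectivity fails on at most a fraction $\ell^2\varepsilon<1/2$ of the edges. Choosing a random label from each list therefore satisfies an expected fraction of at least $1/(2\ell^2)>\varepsilon$. So the instance is not a no-instance of Fact 1. □

## 5. NON-EXHAUSTIVE NEGATIVE SELECTION

The sampling distance counts detectors, so it depends on the encoding as well as on the class.

**Theorem 3.** *Let $\mathcal C$ be small and projection-closed.*

*(a) If every profile of $\mathcal C$ is affine, then $\mathcal C$ has a symmetric finite-state encoding under which $\delta$ is computable in polynomial time.*

*(b) Otherwise, computing $\delta$ is #P-hard under every canonical encoding and under every symmetric finite-state encoding.*

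### 5.1 Tractable detector types

*Proof of Theorem 3(a).* Take the schemes of Lemma 3. Let $P$ be a common multiple of $p$ and of the orders of the groups in their profiles. A detector consists of a scheme, a map $b$, and weights in $\{0,\dots,2P-1\}$. These weights suffice because the profiles are $\approx_P$-invariant.

Color position $i$ by the name of the scheme, the anchors placed at $i$, and the weights of $i$. A coloring is valid if it names one scheme and places each anchor once. This encoding is symmetric finite-state with modulus $2P$.

Fix the scheme and $b$. A negative example forces certain weights to be zero and imposes a linear equation over a finite abelian group. A negative sample therefore gives a system of linear equations over $\mathbb Z_{2P}$. Its solutions can be counted in polynomial time using the Smith normal form. Summing over all schemes and maps $b$ gives $|D(S)|$. Finally,
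$$\delta(S,m)=1-|D(S\cup\{(m,-)\})|/|D(S)|.\qquad\square$$

### 5.2 Intractable detector types

A hard subclass does not immediately make counting hard, since its contribution is mixed with that of all other concepts. We use a constant number of examples to force every surviving detector to exhibit a non-affine profile. We then add many positions and extract the leading term of the count.

#### 5.2.1 Isolating a profile

Let $\varphi$ be a non-affine profile with $k$ coordinates. Take $K$ and $p$ from the encoding in the finite-state case, and from Theorem 1 in the canonical case.

For each $j\in[k]$, create two *blocks* $X_j,X_j'$ of a constant size $n$, and a *reservoir* $Y_j$ whose size is a multiple of $p$. Their positions have default letter $\alpha_j$ and flip to $\beta_j$. The sample $S_0$ contains every string obtained by flipping fewer than $2p$ positions in each block and none in the reservoirs. Its value is $\varphi(t)$, where $t_j$ counts the flips in $X_j$. Thus $S_0$ has constant size, and $F_n$ with irrelevant variables added is consistent with it.

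A *box* specifies a table, a coloring of the blocks, and the following for each reservoir $Y_j$:

- a nonempty set $J_j$ of colors, with a residue modulo $p$ for the count of each;
- the exact count of every other color.

Its *members* are the colorings that agree with these data and use each color of $J_j$ at least $Q$ times in $Y_j$, for a constant $Q\geq p$. Members are evaluated with the table of the box. The *rate* of the box is $\prod_j|J_j|$. If all reservoirs have size $N$, a box of rate $\rho$ has at most $N^{O(1)}\rho^N$ members.

**Lemma 5.** *For suitable $n$ and $Q$, there is a finite nonempty family of boxes with a common rate $\rho$ and positive rational weights such that the following hold.*

*(i) All members are consistent with $S_0$. In each box and for each $j$, some colors $\sigma_j,o_j\in J_j$ occur at least $3p$ times in $X_j$ and $X'_j$, respectively.*

*(ii) If all reservoirs have size $N$ and $S\supseteq S_0$, then $|D(S)|$ differs by $O((\rho-\frac12)^N)$ from the total weight of the members consistent with $S$. The implied constant is independent of $S$.*

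*Proof.* Suppose a color occurs at least $3p$ times in one of $X_j,X'_j,Y_j$. Then adding $p$ positions of that color to $Y_j$ preserves the class of the count matrix of every string in $S_0$. Call this a *safe addition*.

*Finite-state encodings.* Let $n=3pK$ and $Q=p$. For large reservoirs, the detectors consistent with $S_0$ form a disjoint union of boxes. Keep those of maximum rate $\rho$, with weight 1. This gives (ii). The most frequent colors of $X_j$ and $X'_j$ lie in $J_j$, since safe additions would otherwise produce a box of larger rate.

*Canonical encodings.* Here membership in $\mathcal C$ may depend irregularly on the color counts. We show that it does not do so at the maximum rate.

A *description* of $f$ is a coloring by its twin classes, together with the table that computes $f$ and vanishes on the matrix classes that do not occur. A concept with $\kappa$ twin classes has $K!/(K-\kappa)!$ descriptions. Give each the reciprocal of this number as its weight.

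Suppose a color count changes by a multiple of $p$ and exceeds $2pq$ before and after. By $(*)$, the same matrix classes occur, and different colors remain non-twins. So we again have a description of the same weight, although possibly of a function outside $\mathcal C$.

Let $Q=9pkq$. We apply Lemma 2 twice. First, for each table, partition the color count vectors of the descriptions of concepts in $\mathcal C$ into *global* pieces. Choose $n$ so that $n/K$ exceeds $3p$ and all their constant coordinates.

Second, for each table and each coloring of the blocks, take the descriptions of concepts in $\mathcal C$ consistent with $S_0$. Partition their vectors of reservoir counts into *local* pieces. Each local piece without a bounded reservoir determines a box that contains it. Keep the distinct boxes of maximum rate $\rho$.

To prove (i), take a description in a local piece of rate $\rho$ in which the colors of each $J_j$ occur more than $n$ times in $Y_j$. Let $\sigma_j,o_j$ be most frequent colors in $X_j,X'_j$. All these colors are unbounded in the global piece of this description.

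Every unbounded color has at least $Q$ positions, so it admits safe additions to some reservoir. Pass to a very large vector of the global piece. Spread the extra positions of each color, in multiples of $p$, over all reservoirs where they are safe. The resulting concept lies in $\mathcal C$ and is consistent with $S_0$. It uses each color of $J_j\cup\{\sigma_j,o_j\}$ arbitrarily often in $Y_j$. Maximality of $\rho$ gives $\sigma_j,o_j\in J_j$. All members of a box agree on $S_0$, so (i) follows.

For (ii), note that the discarded pieces and the overlaps of distinct kept boxes have smaller rate. It therefore suffices to show that *every member of a kept box describes a concept of $\mathcal C$*.

Fix such a box, with table $g$, and fix $\sigma\in J_j$. Take a concept $f$ from its local piece with all unbounded counts very large. Choose many disjoint sets of $p+1$ positions of color $\sigma$ in $Y_j$, leaving many others untouched. Identify each set with a new variable.

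The resulting concept lies in $\mathcal C$ and is consistent with $S_0$. The new variables are twins of one another. By $(*)$, untouched positions of different colors are still not twins. By maximality of $\rho$, the new variables must therefore be twins of the untouched positions of some color $\sigma'\in J_j$.

Let $E_{\sigma\gamma}$ denote the matrix with a single 1 at $(\sigma,\gamma)$. For every occurring matrix class $M$ we claim that
$$M_{\sigma'\gamma}>0\ \Longrightarrow\ g(M+pE_{\sigma\gamma})=g(M).\tag{2}$$
By $(*)$, we can realize $M$ by an input of $f$ in which one letter $\alpha$ fills all touched positions and at least $3p$ untouched positions of color $\sigma$. The case $\gamma=\alpha$ is trivial. Otherwise perform three steps:

1. Exchange a $\gamma$ at an untouched position of color $\sigma'$ with the letter of a new variable. Color $\sigma$ now carries more than $p$ copies of $\gamma$.
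2. Change $p$ other untouched positions of color $\sigma$ from $\alpha$ to $\gamma$.
3. Undo the exchange.

No step changes the value of $f$, and the final matrix is equivalent to $M+pE_{\sigma\gamma}$. This proves (2).

Now take a member with at least $Q+p$ positions of color $\sigma$ in $Y_j$. Identify $p$ of them with one further position of color $\sigma'$. By (2), this projection is the member with $p$ fewer positions of color $\sigma$. Up to a permutation, every member of the box arises by such steps from a sufficiently large element of the local piece. Hence it belongs to $\mathcal C$. □

#### 5.2.2 The reduction

**Lemma 6.** *Let $\Omega$ be a finite commutative monoid, $R\subseteq\Omega$, and $\eta:\mathbb N^k\to\Omega$ a homomorphism with $\eta^{-1}(R)=\varphi^{-1}(0)$. If both relations*
$$\text{(I)}\quad u+v\in R,\qquad\qquad\text{(II)}\quad u+v+w\in R\ \text{ for some }w\in\Omega$$
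*are rectangular, then $\varphi$ is affine.*

*Proof.* We may assume $R\neq\emptyset$. Let $\Omega'$ be the set of neighbors of 0 under (II). It contains 0 and every summand of each of its elements. Each $u\in\Omega'$ shares the neighbor 0 with 0, so its neighbors are exactly $\Omega'$. Thus $\Omega'$ is a submonoid.

On $\Omega'$, write $u\sim u'$ if $u$ and $u'$ have the same neighbors under (I). This is a congruence. If $u+v\sim u'+v$, these sums have a common neighbor $w$. Then $v+w$ is a common neighbor of $u$ and $u'$, so $u\sim u'$.

The quotient is therefore a finite cancellative monoid, hence an abelian group. The set $R$ is one class, namely that of the elements with neighbor 0. Definition 4 is satisfied with $I=\{j:\eta(e_j)\notin\Omega'\}$, where $e_j$ is the $j$-th unit vector. □

*Proof of Theorem 3(b).* Let $h=3pK$. A *cell* is a set containing $h$ positions from each reservoir.

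*Matrices.* Fix a box from Lemma 5. A *filling* colors a cell using the colors $J_j$ in $Y_j$. Its *value* is the $\approx_p$-class of its color counts, taken separately for each reservoir. By $(*)$, the set $H$ of values is closed under addition.

Call a member *ample* if every color of $J_j$ occurs at least $3h+p$ times in $Y_j$, for all $j$. Flip up to three disjoint filled cells in the default string. Whether an ample member matches the result depends only on the box and the sum of their values. Let $R\subseteq H$ be the set of sums for which it does not match.

For $t\in\mathbb N^k$, let $\eta(t)\in H$ be the following class. In each reservoir $j$, take $t_j$ copies of $\sigma_j$, and add a number of copies of $o_j$ that is at least $p$ and congruent to $-t_j$. Then $\Omega=\eta(0)+H$ is a monoid with identity $\eta(0)$, and $\eta$ is a homomorphism into it.

If all $t_j<2p$, Lemma 1 lets us replace these flips by $t_j$ flips in $X_j$ and fewer than $2p$ flips in $X'_j$. The resulting string lies in $S_0$. Since $\eta$ and $\varphi$ are both $\approx_p$-invariant, $\eta^{-1}(R)=\varphi^{-1}(0)$. By Lemma 6, applied to $R\cap\Omega$, relation (I) or (II) is not rectangular on $\Omega$. Letting $w$ range over $H$ does not change (II) on $\Omega$.

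For each box $s$, let $a_s$ be the sum of its exact reservoir counts, and let $a=\max_s a_s$. Take one box with $a_s=a$, and fix whichever of (I) and (II) fails to be rectangular there. For every box $s$, define a symmetric matrix $A_s$ indexed by its fillings:

- in case (I), the entry is 1 if the two values sum to an element of $R$, and 0 otherwise;
- in case (II), the entry is the number of third fillings for which the three values sum to an element of $R$.

The matrix of the chosen box has non-rectangular support.

*The sample.* Let $G$ be a connected simple graph. Reserve disjoint cells for its vertices and, in case (II), for its edges. Say they occupy $N_0$ positions per reservoir. Form $S_G$ by adding to $S_0$ one negative example per edge. It flips the cells of the two endpoints and, in case (II), the cell of the edge.

Let $z(l)$ be the total weight of the members consistent with $S_G$ when the reservoirs have size $N=N_0+lp$. Fix $G$ and let $l\to\infty$. The members of box $s$ that extend given fillings of all cells have total weight
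$$(c_s+o(1))\,l^{a_s}\rho^{lp}.$$
Here $c_s$ is a positive rational independent of $G$ and of the fillings. Indeed, the factor $l^{a_s}$ comes from placing the colors with exact counts. The remaining color counts in $Y_j$ equidistribute over their $p^{|J_j|-1}$ possible residue vectors.

Members that are not ample, or that put a color outside $J_j$ into a cell, contribute a vanishing fraction. Consequently,
$$\lim_{l\to\infty}\frac{z(l)}{l^a\rho^{lp}}=\sum_{s:\,a_s=a}c_sZ_{A_s}(G)=\frac{Z_A(G)}{c}.\tag{3}$$
Here $c$ is a common denominator of the $c_s$, and $A$ is block diagonal with $c\,c_s$ copies of each $A_s$ in the sum. The last equality uses that $G$ is connected. By Fact 2, computing $Z_A$ is #P-hard.

*Computing the limit.* Unreserved reservoir positions are never flipped. They matter only through their color counts up to $\approx_{p'}$, for a fixed multiple $p'$ of $p$ above $Q$ and all exact counts. Adding $p$ positions per reservoir acts on these finitely many classes by a fixed integer transfer matrix. Hence $z$ satisfies a linear recurrence of some order $r$ whose coefficients are independent of $G$.

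Consider the rational vector space spanned by the sequences $l\mapsto z(l_0+l)$, over all $G$ and $l_0$. Each sequence in it is determined by its first $r$ terms. The normalized limit in (3) is a rational-valued linear functional on this space. So there is a fixed rational linear form $\Lambda$ with
$$Z_A(G)=\rho^{-l_0p}\,\Lambda\big(z(l_0),\dots,z(l_0+r-1)\big).\tag{4}$$

*Using the oracle.* For a negative sample $S$, the ratio $|D(S)|/|D(\emptyset)|$ is a product of factors $1-\delta$. We obtain it by adding the examples one at a time, stopping if a factor is zero. Inclusion–exclusion over the constantly many positive examples then gives $|D(S_G)|/|D(S_0)|$.

Multiply this ratio by the total weight of all members, which the transfer matrix yields in polynomial time. By Lemma 5(ii), the result is $z(l)$ up to an error $O((\rho-\frac12)^N)$. Inserting these estimates into (4) gives $Z_A(G)$ with error
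$$O\Big(\rho^{N_0}\big(1-\tfrac1{2\rho}\big)^{l_0p}\Big).$$
This is below $1/2$ when $l_0$ is a sufficiently large constant times $N_0$. Rounding recovers $Z_A(G)$ in polynomial time. □

## 6. EXHAUSTIVE NEGATIVE SELECTION

Exhaustive negative selection is equivalent to the $1^+$-restricted consistency problem [17]. By Theorems 2 and 3, it is tractable for a projection-closed detector type whose profiles are all listlike or all affine. One might expect a third dichotomy, but there is none.

**Theorem 4.** *If P ≠ NP, there is a projection-closed detector type over $\{0,1\}$ whose $1^+$-restricted consistency problem is neither in P nor NP-hard.*

We use a family of functions whose members can be included independently, in the spirit of Pippenger [18], together with Ladner's delayed diagonalization [15].

*Proof.* For $n\ge4$, let
$$f_n(y,x_1,\dots,x_n,z_1,\dots,z_n)=[\text{at least two }x_i\text{ equal }y]\wedge z_1\wedge\dots\wedge z_n .$$
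In a projection, each argument receives a *source*, which is a position or a constant. Call the projection *repeating* if two $x$-arguments have the same source. For $A\subseteq\{4,5,\dots\}$, let $\mathcal C^A$ contain the repeating projections of all $f_n$ and all projections of $f_n$ for $n\in A$. This class is projection-closed.

A detector records the source of $y$, the multiplicity of each $x$-source truncated at 2, and the set $Z$ of $z$-sources other than the constant 1. It is valid if some multiplicity is 2, or if the number $n$ of $x$-sources lies in $A$ and $|Z|\le n$. So $\mathcal C^A$ is a detector type whenever $n\in A$ is decidable in time polynomial in $n$.

Let $\Pi_A$ be its $1^+$-restricted consistency problem, with positive example $m$. On strings of length $L$, this problem depends only on $A\cap[L+2]$.

*Claim 1. If $A$ is finite, then $\Pi_A$ is in P.*

There are polynomially many non-repeating concepts. Suppose a consistent concept repeats the source $b$. Let $x_1,x_2$ be two of its $x$-arguments that equal $y$ on $m$. Keep their sources and give all other $x$-arguments the source $b$. Enlarge $n$ so that $Z$ can contain every position where $m$ is 1. The new concept matches $m$, and it matches no string rejected by the old one. There are only $O(L^4)$ concepts of this form.

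*Claim 2. If $A$ is cofinite, then $\Pi_A$ is NP-hard.*

We reduce from Hitting Set, with universe $U$, nonempty sets $E$, and budget $n$. By adding fresh singleton sets and raising the budget accordingly, we may assume $n\in A$. The positions are $U$, a set $X$ of size $n$, and one position $y^*$. Let $m$ be 1 exactly on $U$. There are two sorts of negative examples:

1. for each $E$, the string that is 1 exactly on $U\setminus E$;
2. all strings that are 1 on $U$ and in which at most one position of $X$ equals $y^*$.

A hitting set $Z$ of size at most $n$ gives the consistent concept $f_n(y^*,X,Z)$, with $Z$ padded by the constant 1.

Conversely, let a projection of some $f_{n'}$ be consistent. It matches $m$, so $Z\subseteq U$. On every string of the second sort, at most one $x$-argument therefore equals $y$. On these strings and on $m$, positions of $U$ behave like the constant 1, and we treat them as such. There are three cases.

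- *The source of $y$ is a constant $c$.* Any two sources from $X\cup\{y^*,c\}$, equal or not, both have value $c$ on some string of the second sort. So all $x$-arguments but at most one are the constant $1-c$. Then $m$ is not matched, a contradiction.

- *The source of $y$ lies in $X$.* The two strings of the second sort that are constant on $X$ allow at most one $x$-argument from $X\cup\{1\}$ and at most one from $X\cup\{0\}$. A string with $y=y^*$ allows at most one with source $y^*$. Hence $n'\le3$, a contradiction.

- *The source of $y$ is $y^*$.* Any two sources, equal or not, both agree with $y^*$ on some string of the second sort, with two exceptions: distinct positions of $X$, and the two constants. Since $n'\ge4$, the $x$-sources are distinct positions of $X$.

Thus $|Z|\le n'\le n$. On strings of the first sort all $x$-arguments equal $y$, so $Z$ meets every set $E$.

*Diagonalization.* Enumerate the clocked polynomial-time machines and oracle machines. Run a process that alternates between two kinds of task, each performed by exhaustive search:

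1. find an instance on which the next machine fails to decide $\Pi_A$;
2. find a formula on which the next oracle machine, with oracle $\Pi_A$, fails to decide SAT.

For $n\ge4$, put $n\in A$ exactly if the process is working on a task of the first kind at step $n$. Whenever it needs to know whether a future step belongs to $A$, it waits until that step. This defines $A$, and membership is decidable in time polynomial in $n$.

If a task of the first kind never ends, then $A$ is cofinite and $\Pi_A$ is in P. If a task of the second kind never ends, then $A$ is finite and SAT reduces to $\Pi_A$. By the two claims, either event implies P = NP. So every task ends, which proves the theorem. □

## 7. CONCLUSIONS AND FUTURE WORK

The requirement that detectors have linear length looks like a technical convenience. Together with closure under projections, it determines the structure of a detector type. Unless P = NP, consistent learning with such a type is tractable only when guessing a few positions, greedy elimination and parity equations suffice. Under the encodings considered here, exact computation of the sampling distance is #P-hard unless negative examples reduce to linear equations over a finite abelian group. A single profile certifies hardness in either classification, so a new Boolean detector type no longer needs its own reduction.

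Three questions remain. First, Theorem 3(a) uses a redundant encoding, and we have not classified the sampling distance of affine classes under canonical encodings. Second, our results concern its exact value, and a classification of approximability in the spirit of [22] would complement them. Third, r-contiguous and r-distributed detectors are not projection-closed, while general decision lists, with $2^{\Theta(L\log L)}$ concepts, just fail to be small. Extending the classification in either direction will require a different structure theorem.
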